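# Sample-Based Testing of $k$-Monotonicity Can Be Almost as Hard as Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-sided error testers for $k$-monotonicity of Boolean functions that see only uniformly random labeled examples. On the line, testing at constant distance takes $\Theta(\sqrt k)$ examples, while learning takes $\Theta(k)$. In dimension $d$, the lower bound of Black (RANDOM 2024) stops growing at $\exp(\Theta(d))$, and he asked whether it can be raised to $n^{\Omega(d)}$ on the hypergrid $[n]^d$ as $k$ grows. We show that it can, with the optimal constant in the exponent. For every fixed distance $\varepsilon<1/2$ and a range of $k=\Theta(n\sqrt d)$, testing requires $n^{(1-o(1))d}$ samples as $\min\{n,d\}\to\infty$. This is almost enough to learn an arbitrary function. For every $\delta>0$ and a small enough constant $\varepsilon$, we also obtain lower bounds of $2^{(1-\delta)d}$ on the hypercube, for suitable $k=\Theta(\sqrt d)$, and of $k^{(1-\delta)d}$ on $[0,1)^d$, for each fixed $d\ge2$ and large $k$.

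Some loss in the exponent is unavoidable. For each fixed $d$ and $\varepsilon$, we give a tester on $[0,1)^d$ and $[n]^d$ that uses $O(k^{d-\delta})$ samples for some $\delta=\delta(d,\varepsilon)>0$.

## 1 Introduction

Let $f$ be a Boolean function on a partially ordered set. An *alternating chain* for $f$ is a chain $x_1\prec x_2\prec\cdots$ on which $f$ reads $1,0,1,0,\dots$. The function is *$k$-monotone* if no alternating chain has more than $k$ points, so $k=1$ is ordinary monotonicity. Our domains are the hypergrid $[n]^d$, where $[n]=\{0,\dots,n-1\}$, and the cube $[0,1)^d$, both ordered coordinatewise.

A learning algorithm can always be turned into a tester, and a basic question about any property is how much a tester can save. In the two understood cases of $k$-monotonicity the saving is quadratic. Monotonicity on an $N$-element poset can be tested with $O(\sqrt{N/\varepsilon})$ samples [FLN+02]. On the line, $k$-monotonicity has sample complexity $\Theta(\sqrt k)$ at constant distance [KR00, BBBY12].

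For large $k$ in dimension $d\ge2$, the known testers learn the function. One way is to approximate it on a grid, at a cost of about $O(kd/\varepsilon)^d$ samples [CGG+19, HY22]. Black [Bla24] showed that testing by learning is optimal up to polylogarithmic factors in the exponent. His lower bound is proved on the hypercube, so it cannot exceed $2^d$. He asked [Bla24, Question 1.8] whether the complexity on $[n]^d$ approaches $n^{\Omega(d)}$ when $k$, or the size of the range, grows.

The lower bounds just mentioned use the birthday paradox, which can at best give $n^{d/2}$. We answer the question about $k$ by showing that the true exponent is $(1-o(1))d$. The quadratic saving therefore disappears in high dimension.

### 1.1 Results

We use the following terminology.

- The distance $\operatorname{dist}(f,h)$ is the probability that $f$ and $h$ differ at a uniform point. Functions on $[0,1)^d$ are assumed measurable. A function is *$\varepsilon$-far* from $k$-monotone if its distance to every $k$-monotone function is at least $\varepsilon$.
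- A *tester* receives independent examples $(x,f(x))$ with $x$ uniform. It must accept $k$-monotone functions and reject $\varepsilon$-far ones, each with probability at least $2/3$.
- $s(\mathcal X,k,\varepsilon)$ is the least number of examples used by a tester on the domain $\mathcal X$.

Our lower bounds also hold for every range $[r]$ with $r\ge2$, because thresholding a $k$-monotone function preserves $k$-monotonicity.

#### 1.1.1 Lower Bounds at Every Distance Below 1/2

**Theorem 1.1 (Lower Bound for Hypergrids).** *For every $\varepsilon\in(0,1/2)$ and $\delta,\gamma\in(0,1)$ there is a constant $D$ such that, whenever $n,d\ge D$ and*
$$\gamma\, n\sqrt d\;\le\; k\;\le\;\frac{1-2\varepsilon}{22}\,n\sqrt d,$$
*we have $s([n]^d,k,\varepsilon)\ge n^{(1-\delta)d}$.*

No relation between $n$ and $d$ is needed. The exponent is optimal, since $O_\varepsilon(n^d)$ samples suffice to learn any function. The upper limit on $k$ also has the right order. For $k\ge C_\varepsilon n\sqrt d$ testing is trivial, because setting a function to zero outside the middle $k-1$ levels makes it $k$-monotone.

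**Corollary 1.2 (Lower Bound for Product Spaces).** *For every $\varepsilon\in(0,1/2)$ and $\delta\in(0,1)$ there is a constant $D$ such that, for $d\ge D$ and $k\ge D\sqrt d$,*
$$s([0,1)^d,k,\varepsilon)\ge (k/\sqrt d)^{(1-\delta)d}.$$

Harms and Yoshida [HY22, Theorem 1.7] learn with $O(\varepsilon^{-2}(3kd/\varepsilon)^d)$ samples. Thus for fixed $\varepsilon<1/2$, $d\to\infty$ and $k=d^{\omega(1)}$, the sample complexity of testing is $k^{(1\pm o(1))d}$.

#### 1.1.2 Lower Bounds for the Hypercube and for Fixed Dimension

Either $n$ or $d$ can be as small as $2$ if the distance is a small enough constant.

**Theorem 1.3 (Lower Bound for Hypercubes).** *For every $\delta\in(0,1)$ there are $\varepsilon,c>0$ such that, for all large $d$ and $c\sqrt d\le k\le2c\sqrt d$, we have $s(\{0,1\}^d,k,\varepsilon)\ge2^{(1-\delta)d}$.*

**Theorem 1.4 (Lower Bound in Fixed Dimension).** *For every $d\ge2$ and $\delta\in(0,1)$ there is $\varepsilon>0$ such that $s([0,1)^d,k,\varepsilon)\ge k^{(1-\delta)d}$ for all large $k$.*

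#### 1.1.3 An Upper Bound in Fixed Dimension

When both $d$ and $\varepsilon$ are fixed, a polynomial saving is always possible.

**Theorem 1.5 (Upper Bound in Fixed Dimension).** *For every $d\ge1$ and $\varepsilon\in(0,1/2)$ there is $\delta>0$ such that $s([0,1)^d,k,\varepsilon)=O_{d,\varepsilon}(k^{d-\delta})$ as $k\to\infty$. The same bound holds on $[n]^d$, uniformly in $n$.*

Learning on $[0,1)^d$ takes $\Omega_{d,\varepsilon}(k^d)$ samples, because every function on a grid of side $\lfloor k/d\rfloor$ is $k$-monotone. To our knowledge, no tester with $o(k^d)$ samples was known for any $d\ge2$. Theorem 1.5 also shows that, as $\delta\to0$, the dimension must grow in Corollary 1.2 and the distance must shrink in Theorem 1.4.

### 1.2 Proof Overviews

#### 1.2.1 The Lower Bound

We cut $[n]^d$ into boxes of constant side and label them independently. If any $j$ labels in a box have the same law in the yes and no cases, a tester needs $j+1$ samples in one box. For large $j$ this takes almost as many samples as there are boxes.

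On a line, we can match the $j$-wise marginals of two random periodic sequences. The first is always *slow*, meaning that it rarely changes value. The second is sometimes *fast*, meaning that it changes at every step. Unfortunately it is fast with probability only $2^{-O(j)}$. Used directly, this makes the distance vanish as $j$ grows, which is enough for Theorem 1.4 but not for Theorem 1.1.

To avoid this loss, we split the coordinates into $g=2^{O(j)}$ groups and take the XOR of $g$ independent sequences, each evaluated at the weight of one group. A chain has to divide its steps among the groups, so in the yes case all chains are still slow. In the no case, almost every point has a fast direction. A single group of coordinates is too small to carry long chains through most of the domain, so we *rotate* the assignment of sequences to groups as the level rises. A chain following any one sequence then advances equally in all groups. These chains cover the domain almost uniformly, and the distance approaches $1/2$.

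#### 1.2.2 The Upper Bound

After downsampling to a grid of side $O(k)$, we separate the two cases by a convex program whose objective is a sum of local terms. A constant number of gradient steps in a Sobolev space solves it approximately. Each step combines a local map with a singular integral operator, and $L^q$ bounds for that operator let us replace the whole computation by a polynomial of constant degree. This polynomial can be estimated from a polynomially small fraction of its variables.

### 1.3 Discussion and Open Questions

We do not treat the other half of Black's question, where $k$ is fixed and the range grows. Our proof of Theorem 1.5 gives no explicit value of $\delta(d,\varepsilon)$. On the hypercube, our distance parameter depends on $\delta$, and we do not know whether it has to.

**Question 1.6.** Is there a fixed $\varepsilon>0$ with $\max_k s(\{0,1\}^d,k,\varepsilon)=2^{(1-o(1))d}$?

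### 1.4 Related Work

**Testing $k$-monotonicity:** The problem was introduced in the query model by Canonne et al. [CGG+19] and studied further by Grigorescu, Kumar and Wimmer [GKW19]. The latter place an alternating function on a small set of coordinates, as we do in Section 4.1. The work closest to ours is [Bla24].

**Learning $k$-monotone functions:** Bshouty and Tamon [BT96] treated $k=1$. Blais et al. [BCO+15] treated general $k$, using XORs of functions on disjoint coordinates for their lower bound. Our distance argument is a variant of the integration by parts behind the influence bounds in these papers. Downsampling is taken from [CGG+19, HY22].

**Moment matching:** Forcing many-fold collisions is a standard method in distribution testing [RRSS09], and [CKZ23] apply it to monotone distributions. Blais, Ferreira Pinto Jr. and Harms [BFH21] use such bounds to show that unions of $k$ intervals need $\Omega(k/\log k)$ samples when the underlying distribution is unknown. Here the distribution is uniform, so the hardness has to come from the labels. Lemma 2.3 is an elementary instance of bounded indistinguishability [BIVW16].

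**Analytic tools:** Claim 5.3 adapts the maximal-function truncation method of [AF84, Mül99]. Alternating local maps with a Fourier projection is familiar from numerical homogenization [MS98]. Estimating a low-degree polynomial by subsampling its variables is in the spirit of [AA15].

## 2 Preliminaries on $k$-Monotonicity

Write $|x|=\sum_ix_i$, and let $\mu$ denote the uniform measure. The first two facts are standard.

**Fact 2.1.** *Let $\mathcal X$ be a finite poset. If $U:\mathcal X\to\{0,\dots,k\}$ is monotone, then $U\bmod2$ is $k$-monotone. If $S\subseteq\mathcal X$ contains no alternating chain for $f$ with $k+1$ points, then there is such a $U$ with $f\equiv U\pmod 2$ on $S$.*

*Proof.* Along an alternating chain for $U\bmod 2$, the values of $U$ are positive and strictly increasing. For the second part, let $U(x)$ be the largest size of an alternating chain in $\{y\in S:y\preceq x\}$. If $x\in S$ had the wrong parity, it could be appended to that chain. ∎

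When $S=\mathcal X$ we call $U$ a *potential* for $f$.

**Fact 2.2.** *For $f:[n]^d\to\{0,1\}$, define $f^\uparrow(x)=f(\lfloor nx\rfloor)$ on $[0,1)^d$. Then $f$ and $f^\uparrow$ have the same distance to $k$-monotonicity, and $s([n]^d,k,\varepsilon)\le s([0,1)^d,k,\varepsilon)$.*

*Proof.* Lifting preserves $k$-monotonicity and distances. If $h$ is $k$-monotone on $[0,1)^d$, then so is $z\mapsto h((z+\theta)/n)$ on $[n]^d$ for every $\theta\in[0,1)^d$. Its distance to $f$, averaged over $\theta$, is $\operatorname{dist}(f^\uparrow,h)$. Finally, examples of $f^\uparrow$ can be simulated from examples of $f$. ∎

**Lemma 2.3.** *For integers $1\le j<w$ there are distributions $\mathcal W_{\rm yes},\mathcal W_{\rm no}$ on $\{0,1\}^w$ with the same marginal on every $j$ coordinates, such that $\mathcal W_{\rm yes}$ is supported on words of weight at most $j$ and $\mathcal W_{\rm no}(1^w)\ge3^{-w}$.*

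*Proof.* Summing the coefficients of a multilinear polynomial $p$ of degree at most $j$ gives
$$p(1^w)=\sum_{|S|\le j}\sum_{T\subseteq S}(-1)^{|S\setminus T|}p(1_T)=\sum_{|T|\le j}c_T\,p(1_T),$$
where the $c_T$ do not depend on $p$ and $\sum|c_T|\le3^w$. Taking $p=1$ shows that $Z:=\sum c_T^+=1+\sum c_T^-$. Let $\mathcal W_{\rm yes}$ give $1_T$ mass $c_T^+/Z$. Let $\mathcal W_{\rm no}$ give $1_T$ mass $c_T^-/Z$ and $1^w$ mass $1/Z$. Every such $p$ has the same expectation under both. ∎

A word $\sigma$ defines a $2w$-periodic sequence by $\bar\sigma(2i)=\sigma_{i\bmod w}$ and $\bar\sigma(2i+1)=0$. We call $1^w$ *fast*: its sequence changes at every step. We call words of weight at most $j$ *slow*: their sequences change at most $(j/w)\Delta+2j$ times in any $\Delta$ consecutive steps.

**Lemma 2.4.** *Let a finite poset $\mathcal X$ contain disjoint parts of size at most $M$, and let $j\ge1$. Suppose that distributions $\mathcal D_{\rm yes},\mathcal D_{\rm no}$ on Boolean functions satisfy the following.*

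1. *Under each, $f$ vanishes outside the parts and its restrictions to the parts are independent.*
2. *The labels of any $j$ points in one part have the same law under both.*
3. *$f\sim\mathcal D_{\rm yes}$ is always $k$-monotone, and $f\sim\mathcal D_{\rm no}$ is $\varepsilon$-far with probability at least $9/10$.*

*Then $s(\mathcal X,k,\varepsilon)\ge\frac12(|\mathcal X|/M)^{j/(j+1)}$.*

*Proof.* Some part receives $j+1$ of the $s$ sample points with probability at most $s^{j+1}(M/|\mathcal X|)^j$. For every other outcome of the points, the labels have the same law in both cases. A tester's acceptance probabilities differ by at least $2/3-2/5>1/4$. Hence $s^{j+1}(M/|\mathcal X|)^j\ge1/4$. ∎

## 3 Lower Bound for Sample-Based Testers on Hypergrids

In this section we prove Theorem 1.1. Fix $\eta\in(0,1/22)$ and integers $1\le j<w$ with $w\ge1/\eta$. Set
$$\rho=j/w,\qquad g=\lceil3^w\ln(1/\eta)\rceil,\qquad \ell=3gw,\qquad t=g\ell,\qquad R=\lceil2t/\eta\rceil .$$
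The lemmas below hold for every $n\ge2$, provided $d$ is large enough in terms of $j,w,\eta$.

### 3.1 The Distributions $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$

Partition the coordinates into $g$ groups of size at least $\lfloor d/g\rfloor$, indexed by $\mathbb Z_g$. Let $|x|_a$ be the sum of the coordinates of $x$ in group $a$. The *slab* of $x$ is $L(x)=\lfloor|x|/\ell\rfloor$. For a tuple of words $\sigma=(\sigma^a)_{a\in\mathbb Z_g}$, define
$$F_\sigma(x)=\bigoplus_{a\in\mathbb Z_g}\overline{\sigma^a}\big(|x|_{a+L(x)}\big).$$

The *box* of $x$ is $B(x)=(\lfloor x_i/R\rfloor)_i$. We use a clock that charges $\ell$ extra units for entering a new box:
$$\tau(x)=|x|+\ell\,|B(x)|.$$
It is monotone, and under $\mu$ it is a sum of $d$ independent terms in $[0,2n]$. Put $T=2n\sqrt{d/\eta}$. By Chebyshev's inequality, the *window* $W=\{x:|\tau(x)-\mathbb E\tau|\le T/2\}$ has measure at least $1-\eta$.

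To draw $f\sim\mathcal D_{\rm yes}$, give every box $B$ a tuple $\sigma(B)$ of $g$ words, all drawn independently from $\mathcal W_{\rm yes}$. Then set
$$f(x)=\begin{cases}F_{\sigma(B(x))}(x),&x\in W,\\0,&x\notin W.\end{cases}$$
The distribution $\mathcal D_{\rm no}$ is defined in the same way using $\mathcal W_{\rm no}$.

**Lemma 3.1.** *The labels of any $j$ points in one box have the same law under $\mathcal D_{\rm yes}$ and $\mathcal D_{\rm no}$.*

*Proof.* The labels are a fixed function of at most $j$ letters of each word, and the words are independent. Apply Lemma 2.3. ∎

**Lemma 3.2.** *Every $f$ in the support of $\mathcal D_{\rm yes}$ is $k$-monotone for all $k\ge8\rho n\sqrt{d/\eta}$.*

**Lemma 3.3.** *If $k\le\eta n\sqrt d$, then $f\sim\mathcal D_{\rm no}$ is $(\frac12-11\eta)$-far from $k$-monotone with probability at least $9/10$.*

*Proof of Theorem 1.1.* Take $\eta=(1-2\varepsilon)/22$. We may assume $\gamma\le\eta$, as otherwise the range of $k$ is empty. Let $j=\lceil2/\delta\rceil$ and $w=\lceil8j/(\gamma\sqrt\eta)\rceil$. The three lemmas verify the hypotheses of Lemma 2.4, with the boxes as parts. Therefore
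$$s([n]^d,k,\varepsilon)\ge\tfrac12(n/R)^{dj/(j+1)},$$
which is at least $n^{(1-\delta)d}$ once $n^{\delta/2}\ge2R$. ∎

*Proof of Corollary 1.2.* With the same $\eta$, apply Theorem 1.1 with $\gamma=\eta/2$ and $n=\lceil k/(\eta\sqrt d)\rceil$. Then use Fact 2.2. ∎

### 3.2 Functions Drawn from $\mathcal D_{\rm yes}$ are $k$-Monotone: Proof of Lemma 3.2

**Claim 3.4.** *If all words in $\sigma$ are slow, then $F_\sigma$ changes value at most $2\rho(\Delta+\ell)$ times along any chain on which $|x|$ increases by $\Delta$.*

*Proof.* Within a slab, each word reads the weight of its own group, and these weights sum to $|x|$. If $|x|$ increases by $\Delta'$ in the slab, there are thus at most $\rho\Delta'+2jg$ changes there. The chain visits at most $\Delta/\ell+2$ slabs, and moving to the next slab adds at most one change. Since $2jg+1\le\rho\ell$, the total is at most $\rho\Delta+\rho\ell(\Delta/\ell+2)$. ∎

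Consider any chain. Its points in $W$ are consecutive, and the boxes divide them into runs. Suppose there are $r\ge1$ runs and $|x|$ increases by $\Delta_i$ on the $i$th. The definition of the clock gives
$$\sum_i\Delta_i+\ell(r-1)\le T.$$
By Claim 3.4 there are at most $2\rho(T+\ell)$ changes within runs. There are at most $r-1\le T/\ell\le\rho T$ changes between runs, and at most two at the ends of the window. So an alternating chain has at most $3\rho T+2\rho\ell+3$ points. For large $d$ this is at most $4\rho T=8\rho n\sqrt{d/\eta}$. ∎

### 3.3 Functions Drawn from $\mathcal D_{\rm no}$ are Far from $k$-Monotone: Proof of Lemma 3.3

We construct random points $X\prec X'$ that are $t$ steps apart but have almost the same distribution. A potential cannot increase much between them on average. On the other hand, they will usually be joined by a path on which $f$ alternates at almost every step.

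Let $b=\lfloor d/t\rfloor$, and fix $\ell$ disjoint *blocks* of $b$ coordinates in each group. There are $t$ blocks in all. Put $\omega=\sqrt{t/b}$, and take $d$ large enough that $gt\omega\le\eta$. Define
$$v(i)=\frac{6(i+1)(n-1-i)}{n^2-1},\qquad v'(i)=v(i-1).$$
Both are probability densities with respect to the uniform measure on $[n]$, and both are at most $2$. Since $v(-1)=v(n-1)=0$, the function $v'$ is a cyclic shift of $v$. Also $v(i)-v'(i)=6(n-1-2i)/(n^2-1)$, so
$$\mathbb E(v-v')^2=\frac{12}{n^2-1}\le\frac{16}{n^2}.$$

Independently mark one uniformly random coordinate in each block. Given the marks, draw the coordinates of $X$ independently, with density $v$ if marked and uniformly otherwise. For a set $S$ of blocks, let $X^S$ be obtained by adding $1$ to the marked coordinate of every block in $S$. This stays in the grid because $v(n-1)=0$. Let $X'$ be the result for the set of all blocks.

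**Claim 3.5.** *Each $X^S$ is within total variation distance $\omega$ of uniform. The laws of $X$ and $X'$ are within total variation distance $5t/(n\sqrt d)$.*

*Proof.* The density $p_S(y)$ of $X^S$ is a product with one factor for each block. The factor is the block average of $v'(y_i)$ if the block is in $S$, and of $v(y_i)$ otherwise. Under $\mu$, the factors are independent, with mean $1$ and a common second moment $A\le1+1/b$. Since $b\ge t$,
$$\|p_S-1\|_2^2=A^t-1\le2t/b.$$

For one block, the product of its two possible factors has mean $A'=A-\mathbb E(v-v')^2/(2b)\ge0$. Hence the densities $p,p'$ of $X,X'$ satisfy
$$\|p-p'\|_2^2=2\big(A^t-(A')^t\big)\le2tA^{t-1}(A-A')\le\frac{16e\,t}{bn^2}\le\frac{32e\,t^2}{dn^2}.$$
Total variation distance is at most half the $L^2$ distance, and both statements follow. ∎

A box has no fast word with probability at most $(1-3^{-w})^g\le\eta$. By Markov's inequality, with probability at least $9/10$ such boxes have total measure at most $10\eta$. Fix words for which this holds. In every other box $B$, choose the index $a(B)$ of a fast word.

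Let $h$ be $k$-monotone with potential $U$, and let
$$E=\{y:h(y)\ne F_{\sigma(B(y))}(y)\}.$$
Then $\mu(E)\le\operatorname{dist}(f,h)+\eta$. Let $\mathcal G$ be the event that $X$ lies in a box $B$ with a fast word and $X'$ lies in the same box. A marked coordinate is $-1$ modulo $R$ with probability at most $2/R$, so
$$\Pr[\mathcal G]\ge1-10\eta-\omega-2t/R\ge1-12\eta.$$

On $\mathcal G$, define a path starting at $X_0=X$. To obtain $X_{i+1}$, increment the marked coordinate of the first unused block in group $a(B)+L(X_i)$. Among $t$ consecutive levels, each residue of $L$ modulo $g$ occurs exactly $\ell$ times. So the path is well defined for $t$ steps, ends at $X_t=X'$, and stays in $B$.

Exactly $g$ steps enter a new slab. Every other step advances the argument of the fast word by one and leaves the other arguments fixed, so it flips $F_{\sigma(B)}$. If neither endpoint of such a step is in $E$, it also increases $U$. Thus, on $\mathcal G$,
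$$U(X')-U(X)\ge t-g-\sum_{i=0}^{t-1}\big(\mathbf 1[X_i\in E]+\mathbf 1[X_{i+1}\in E]\big).\tag{1}$$

Fix $i$. On $\mathcal G$ we have $X_i=X^S$, where $S$ is determined by $a(B)$ and $|X|\bmod t$. There are therefore at most $gt$ possibilities for $S$. Moreover, $S$ can be read off from $X_i$ itself, since $B=B(X_i)$ and $|X|=|X_i|-i$. Partition the points of $E$ that lie in boxes with a fast word into sets $E_S$ accordingly. Claim 3.5 gives
$$\Pr[\mathcal G\text{ and }X_i\in E]\le\sum_S\Pr[X^S\in E_S]\le\mu(E)+gt\omega\le\operatorname{dist}(f,h)+2\eta.$$

Outside $\mathcal G$ we still have $U(X')\ge U(X)$. Take expectations in (1), and use $g/t=1/\ell\le\eta$. Since $0\le U\le k$, the second part of Claim 3.5 yields
$$\frac{5kt}{n\sqrt d}\ \ge\ \mathbb E[U(X')-U(X)]\ \ge\ t\big(1-17\eta-2\operatorname{dist}(f,h)\big).$$
For $k\le\eta n\sqrt d$ this gives $\operatorname{dist}(f,h)\ge\frac12-11\eta$. ∎

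## 4 Lower Bounds for Hypercubes and in Fixed Dimension

### 4.1 Hypercubes: Proof of Theorem 1.3

For $n=2$ the construction above has only one box. We place independent copies of it in many small subcubes. Set
$$d'=\lfloor\delta d/4\rfloor,\quad c=\sqrt\delta/100,\quad \eta=1/44,\quad j=\lceil4/\delta\rceil,\quad w=\lceil61j/c\rceil.$$
Use the construction of Section 3 on $\{0,1\}^{d'}$ with these parameters. Its window $W$ has length $T\le27\sqrt d$.

Write a point of $\{0,1\}^d$ as $(y,z)$ with $z\in\{0,1\}^{d'}$. Call $y$ *active* if $|y|$ is a multiple of $\ell$ and lies within $\sqrt d$ of $(d-d')/2$. For each active $y$, draw $f(y,\cdot)$ independently from $\mathcal D_{\rm yes}$ in the yes case, or from $\mathcal D_{\rm no}$ in the no case. For all other $y$, set $f(y,\cdot)=0$.

*The yes case.* A chain meets at most $2\sqrt d/\ell+1$ active values of $y$. For each of them, the points with $z\in W$ form a run, and $f$ vanishes off these runs. The increases of $|z|$ over the runs sum to at most $T$. By Claim 3.4, the number of changes is at most
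$$2\rho T+(2\sqrt d/\ell+1)(2\rho\ell+2)\le60\rho\sqrt d+3\rho\ell.$$
So for large $d$, the function $f$ is $k$-monotone whenever $k\ge c\sqrt d$.

*The no case.* We have $k\le2c\sqrt d\le2\eta\sqrt{d'}$ for large $d$. By Lemma 3.3 and independence, with probability $1-o(1)$ at least half of the active restrictions are $\frac14$-far from $k$-monotone.

The interval allowed for $|y|$ has probability at least $3/4$. The binomial law is unimodal with maximum $O(1/\sqrt d)$, so the residue classes modulo $\ell$ share this probability equally, up to $o(1)$. Hence at least a $1/(2\ell)$ fraction of the $y$ are active. Restrictions of $k$-monotone functions are $k$-monotone, so $f$ is $\varepsilon$-far for $\varepsilon=1/(16\ell)$.

Lemma 2.4, with the active subcubes as parts, gives the lower bound $\frac12\,2^{(d-d')j/(j+1)}$. For large $d$ this is at least $2^{(1-\delta)d}$. ∎

### 4.2 Fixed Dimension: Proof of Theorem 1.4

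Here we reset the parameters:
$$j=\lceil2/\delta\rceil,\quad w=24dj,\quad g=5\cdot3^w,\quad R=2wg,\quad m=\lfloor k/(2dj)\rfloor.$$
Divide $[mR]^d$ into $m^d$ boxes of side $R$. In the local coordinates of a box, *track* $a\in[g]$ consists of the points
$$\big(2wa+i,\ 2w(g-1-a),\ 0,\dots,0\big),\qquad i\in[2w].$$
Each track is a chain, and points on different tracks of one box are incomparable. Give every track an independent word $\sigma$ from $\mathcal W_{\rm yes}$ in the yes case, or from $\mathcal W_{\rm no}$ in the no case. Label its $i$th point $\bar\sigma(i)$, and label all remaining points $0$.

*The yes case.* A chain visits at most $dm$ boxes and contains at most $j$ ones in each. So an alternating chain has at most $2djm\le k$ points.

*The no case.* Each box independently has a fast track with probability at least $1-e^{-5}$. For each $z\in[\lfloor m/2\rfloor]^d$ with $z_1=0$, consider the $\lceil m/2\rceil$ boxes $z,z+\mathbf 1,z+2\cdot\mathbf 1,\dots$. These diagonals are disjoint. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ each contains at least $m/4$ boxes with a fast track.

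Joining one fast track from each such box gives an alternating chain with at least $wm/2\ge3k$ points on every diagonal. If a $k$-monotone function disagrees with $f$ at $e$ of these points, its potential reaches at least $3k-2e$. Hence $e\ge k$, and the distance to $k$-monotonicity is at least
$$\frac{k\lfloor m/2\rfloor^{d-1}}{(mR)^d}\ge(3R)^{-d}=:\varepsilon.$$
Lemma 2.4 and Fact 2.2 give the lower bound $\frac12m^{dj/(j+1)}$. For large $k$ this is at least $k^{(1-\delta)d}$. ∎

## 5 Testing Upper Bound in Fixed Dimension

In this section we prove Theorem 1.5. Notation is independent of Sections 3 and 4. Constants may depend on $d$ and $\varepsilon$, but never on $k$ or the input. Put
$$\alpha=\varepsilon/4,\qquad\beta=\alpha^2/80,\qquad\kappa=\beta/(4d),\qquad B=\lceil16d/(\alpha\kappa)\rceil.$$
For large $k$, choose a multiple $m$ of $B$ with $k/\kappa\le m\le2k/\kappa$. Let $\Gamma=[m]^d$ and $N=m^d$. Call $\varphi:\Gamma\to\{0,1\}$ *close* if its distance to $k$-monotonicity is at most $d\kappa$, and *far* if that distance is at least $2\alpha$.

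**Lemma 5.1.** *There are constants $r,C\ge1$ and $\theta\in(0,1]$ such that, for all large $k$, some multilinear polynomial $P$ of degree at most $r$ on $\{0,1\}^\Gamma$ satisfies the following.*

1. *$P(\varphi)\le4\beta$ if $\varphi$ is close, and $P(\varphi)\ge8\beta$ if $\varphi$ is far.*
2. *$|P(\varphi)-P(\varphi')|\le C\operatorname{dist}(\varphi,\varphi')^\theta$ for all $\varphi,\varphi'$.*

### 5.1 A Convex Program

Partition $\Gamma$ into boxes of side $B$. Given $U:\mathbb Z^d\to\mathbb R$, the *excess* of a chain is the number of changes of $\varphi$ along it, minus $U(\text{top})-U(\text{bottom})$. Let $\operatorname{cost}_Q(\varphi,U)\ge0$ be the largest total excess of a family of disjoint chains in the box $Q$.

Write $\partial_iU(x)=U(x+e_i)-U(x)$, and let $\pi(a)$ be the distance from $a\in\mathbb R$ to $[0,1]$. Define the penalty
$$e(x)=\pi\big(U(x)/k\big)+\sum_i\pi\big(\partial_iU(x)\big)$$
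for $x\in\Gamma$, and set $e=0$ elsewhere. For a large constant $\Lambda$, our objective is
$$\Phi(\varphi,U)=\frac1N\Big(\sum_Q\operatorname{cost}_Q(\varphi,U)+\Lambda\sum_{x\in\Gamma}e(x)\Big).$$

**Claim 5.2.** *If $\varphi$ is close, then $\Phi(\varphi,U)\le\beta$ for some $U$ with $0\le U\le k$ and $0\le\partial_iU\le1$ for all $i$.*

*Proof.* Start with a potential of a nearest $k$-monotone function. For $i=1,\dots,d$ in turn, replace $U(x)$ by $\min_{0\le a\le x_i}(U(x-ae_i)+a)$. This enforces $\partial_iU\le1$ and preserves monotonicity, the range, and the bounds in earlier directions.

On a line in direction $i$, each altered point $x$ is the right end of an interval $(x-a,x]$ across which $U$ rose by more than $a$. Choosing such intervals greedily from the right covers the altered points by disjoint intervals, whose total length is at most $k$. So at most $dkm^{d-1}\le d\kappa N$ points are altered overall. Extend $U$ to $\mathbb Z^d$ by taking its value at the nearest point of $\Gamma$.

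Now $e=0$, and $U\equiv\varphi\pmod2$ outside a set of at most $2d\kappa N$ points. Each of these points contributes at most $2$ to the excess. Hence $\Phi\le4d\kappa=\beta$. ∎

**Claim 5.3.** *For every $\eta\in(0,1)$ there is $\Lambda$ with the following property. If $\sum_xe(x)\le N/\Lambda$, then some $S\subseteq\Gamma$ with $|S|\ge(1-\eta)N$ satisfies*
$$-\eta k\le U(x)\le(1+\eta)k\quad\text{and}\quad U(y)-U(x)\ge-\eta|y-x|\qquad\text{for all }x\preceq y\text{ in }S.$$

*Proof.* Put $\zeta=\eta/(8d^2)$ and $\lambda=(\zeta/2)^d\eta/2$. Let $S$ consist of the $x\in\Gamma$ whose coordinates are at most $(1-d\zeta)m$ and for which $e$ has average at most $\lambda$ on every cube $x+[q]^d$, $q\ge1$. By the Hardy–Littlewood maximal inequality,
$$|\Gamma\setminus S|\le\big(d^2\zeta+O_d(1/(\lambda\Lambda))\big)N,$$
which is at most $\eta N$ for large $\Lambda$. The case $q=1$ gives the bounds on $U(x)$.

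Let $x\prec y$ be in $S$. Put $a=|y-x|\le dm$ and $q=\lceil\zeta a\rceil$. Write $A_i(z)$ for the average of $U$ over $z+[i]^d$. For $x\preceq z\preceq y$ and $i\le q$, this cube lies in $\Gamma$.

Uniform elements of $[i]$ and $[i+1]$ can be coupled so that the second exceeds the first by $0$ or $1$. Apply this coupling one coordinate at a time. Each step changes $U$ by at most $1+e$, evaluated at a point that is uniform on at least a $2^{-d}$ fraction of $x+[i+1]^d$. Thus $|A_{i+1}(x)-A_i(x)|\le d(1+2^d\lambda)\le2d$ for $i<q$. It follows that $|A_q(x)-U(x)|\le2d\zeta a$, and the same holds at $y$.

Now move from $x$ to $y$ in $a$ upward unit steps. At each step, $A_q$ decreases by at most the average of $e$ over a cube of side $q$ inside $x+[2a]^d$. This average is at most $(2/\zeta)^d\lambda=\eta/2$. Altogether $U(y)-U(x)\ge-(4d\zeta+\eta/2)a\ge-\eta a$. ∎

Choose $\eta$ so that $\eta(2+2d/\kappa)\le\alpha/8$ and $B^d\eta\le\alpha^2/8$, and take $\Lambda$ from Claim 5.3.

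**Claim 5.4.** *If $\varphi$ is far, then $\Phi(\varphi,U)\ge10\beta$ for every $U$.*

*Proof.* Let $K=\lfloor(1+\alpha)k\rfloor+1$, and let $\mathcal C$ be a maximal family of disjoint alternating chains with $K$ points. Fact 2.1 gives a monotone function with values in $\{0,\dots,K-1\}$ whose parity agrees with $\varphi$ off $\bigcup\mathcal C$. Delete $\bigcup\mathcal C$ and the $K-1-k$ least populated nonzero level sets of this function. These level sets contain at most $\alpha N$ points. What remains has no alternating chain with $k+1$ points. Since $\varphi$ is far, Fact 2.1 implies $K|\mathcal C|\ge\alpha N$.

We may assume $\Phi(\varphi,U)\le1$, so Claim 5.3 supplies a set $S$. Discard all boxes not contained in $S$, which removes at most $B^d\eta N$ points. The remaining boxes cut each chain of $\mathcal C$ into at most $dm/B$ runs, and $\varphi$ changes at every step of a run.

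Apply Claim 5.3 to the first and last remaining points of the chain and to the gaps between runs. The increases of $U$ over the runs then sum to at most $(1+2\eta)k+\eta dm$. So the total excess of the runs is at least the number of remaining points minus
$$dm/B+(1+2\eta)k+\eta dm\ \le\ k+\alpha k/4.$$
Since $K-k\ge\alpha K/2$, summing over $\mathcal C$ gives
$$\sum_Q\operatorname{cost}_Q(\varphi,U)\ge|\mathcal C|\,\alpha K/4-B^d\eta N\ge\alpha^2N/8=10\beta N.\qquad∎$$

### 5.2 From the Program to a Polynomial: Proof of Lemma 5.1

A *field* assigns a vector of constant dimension to each box. Its norm $\|\cdot\|_q$ is taken with respect to a uniformly random box.

Let $\mathcal H$ be the Sobolev space on $\mathbb R^d$ with squared norm $\|u\|_2^2+\|\nabla u\|_2^2$. For $u\in\mathcal H$, let $U_u(x)$ be $m$ times the average of $u$ over the *cell* $(x+[0,1)^d)/m$. Let $Zu$ be the field whose value at $Q$ lists $U_u(x)/k$ and $\partial_iU_u(x)$ for all $x\in Q$ and all $i$.

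Differences of $U$ within a box are sums of the $\partial_iU$ along fixed paths. Therefore
$$\Phi(\varphi,U_u)=\mathbb E_Q\,H\big(\varphi|_Q,\,Zu(Q)\big)$$
for a function $H$ that does not depend on $k$ and is convex and Lipschitz in its second argument. Replace $H$ by its convolution in that argument with a narrow smooth bump, changing it by at most $\beta$ everywhere. It is now convex with a bounded continuous gradient $\nabla H$. Denote the resulting objective by $G(u)$.

We use the following form of the Mikhlin multiplier theorem [Gra14, Theorem 6.2.7]. If a symbol $M$ satisfies $|\partial^\nu M(\xi)|\le A|\xi|^{-|\nu|}$ for all $\xi\ne0$ and $|\nu|\le\lfloor d/2\rfloor+1$, then its Fourier multiplier has norm $O_d(Aq)$ on $L^q(\mathbb R^d)$ for $2\le q<\infty$.

**Claim 5.5.** *$\|ZZ^*y\|_q\le O(q)\,\|y\|_q$ for all $2\le q<\infty$.*

*Proof.* Write $Z=AJ$, where $Ju=(u,\nabla u)$ and $A$ is the following averaging operator. The entry $U_u(x)/k$ is $m/k$ times a cell average of $u$. The entry $\partial_iU_u(x)$ is an average of the $i$th derivative of $u$ over two adjacent cells, with density at most $m^d$. By Jensen's inequality, $A$ has norm $O(1)$ from $L^q(\mathbb R^d)$ to fields, uniformly for $1\le q\le\infty$. By duality, $A^*$ satisfies the same bounds in the reverse direction.

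The map $J$ is an isometry into $L^2$, so $JJ^*$ is the orthogonal projection onto its range. This is the Fourier multiplier with matrix symbol $vv^*/(1+|\xi|^2)$, where $v=(1,\mathrm i\xi)^{\mathsf T}$. Every entry satisfies the Mikhlin condition. ∎

**Gradient descent.** Starting from $u_0=0$, set $u_{t+1}=u_t-h\nabla G(u_t)$, and let
$$\Psi(\varphi)=\frac1T\sum_{t<T}G(u_t).$$
Here $\nabla G(u)=Z^*\nabla H(\varphi,Zu)$, which has norm $O(1)$. If $\varphi$ is far, then $\Psi(\varphi)\ge9\beta$ by Claim 5.4.

If $\varphi$ is close, the function $U$ from Claim 5.2 equals $U_{u^*}$ on $[m+1]^d$ for some $u^*$ of norm $O(1)$. To see this, extend $x/m\mapsto U(x)/m$ from $[m+1]^d$ to an $O(1)$-Lipschitz function supported in $[-1,3]^d$. Its cell averages are wrong by $O(1/m)$. Correct them with disjointly supported bumps of height $O(1/m)$ and slope $O(1)$.

Expanding $\|u_{t+1}-u^*\|^2$, using convexity, and summing over $t$ gives
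$$\Psi(\varphi)\le G(u^*)+\frac{\|u^*\|^2}{2hT}+O(h).$$
Since $G(u^*)\le2\beta$, we can fix constants $h$ and $T$ so that $\Psi(\varphi)\le3\beta$ for every close $\varphi$.

**Polynomial approximation.** The fields $z_t=Zu_t$ satisfy
$$z_0=0,\qquad z_{t+1}=z_t-h\,ZZ^*\nabla H(\varphi,z_t).\tag{2}$$
As $\nabla H$ is bounded, Claim 5.5 gives $\|z_t\|_q=O(q)$ for $t\le T$. Hence there is a constant $c>0$ such that
$$\mathbb E_Q\,e^{c\|z_t(Q)\|}\le2\qquad\text{for all }\varphi\text{ and }t\le T.\tag{3}$$
We need a classical fact on weighted approximation.

**Fact 5.6.** *Let $\psi:\mathbb R^D\to\mathbb R$ be continuous with at most linear growth, and let $c',\xi>0$. Some polynomial $p$ satisfies $|\psi(z)-p(z)|\le\xi e^{c'\|z\|}$ for all $z$.*

*Proof.* It suffices to show that the functions $p(z)e^{-c'\|z\|}$ are dense in $C_0(\mathbb R^D)$. Suppose a finite signed measure $\nu$ annihilates all of them. The Fourier transform of $e^{-c'\|z\|}\nu$ is analytic in a complex neighborhood of $\mathbb R^D$, and all its derivatives vanish at $0$. So $\nu=0$, and the Hahn–Banach theorem gives density. ∎

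Consider maps $\varphi\mapsto y(\varphi)$ with values in fields, defined for all large $k$. Call such a map *simple* if its entries are polynomials in $\varphi$ of degree $O(1)$ and, for each finite $q$, there are constants $C_q,\theta_q>0$ with
$$\|y(\varphi)\|_q\le C_q,\qquad\|y(\varphi)-y(\varphi')\|_q\le C_q\operatorname{dist}(\varphi,\varphi')^{\theta_q}.$$
Call it *approximable* if, for each finite $q$ and each $\xi>0$, it is within $\xi$ of a simple map in $\|\cdot\|_q$, uniformly in $\varphi$ and $k$.

The map $\varphi\mapsto(\varphi|_Q)_Q$ is simple. Both classes are closed under linear combinations and, by Claim 5.5, under $ZZ^*$. By Hölder's inequality, they are also closed under taking products box by box, and hence under applying fixed polynomials.

Suppose $z_t$ is approximable. For each of the finitely many patterns $\varphi|_Q$, apply Fact 5.6 with $c'=c/q$ to $H(\varphi|_Q,\cdot)$ and to the coordinates of its gradient. Combine the resulting polynomials using the indicator polynomials of the patterns. By (3), the error in $\|\cdot\|_q$ is $O(\xi)$. Thus $H(\varphi,z_t)$ and $\nabla H(\varphi,z_t)$ are approximable, and by (2) so is $z_{t+1}$.

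By induction, $\frac1T\sum_{t<T}H(\varphi,z_t)$ is within $\beta$ of a simple map in $\|\cdot\|_2$. Let $P$ be the average of that map over the boxes, reduced to multilinear form. Then $P$ has constant degree and satisfies item 2. Item 1 follows from $|P-\Psi|\le\beta$. ∎

### 5.3 Estimating the Polynomial

**Lemma 5.7.** *Suppose each value of $\varphi$ is revealed independently with known probability $p\ge N^{-\theta/(2r)}$. Then $P(\varphi)$ can be estimated with error less than $2\beta$, with probability $1-o(1)$ uniformly in $\varphi$.*

*Proof.* Encode bits as $\pm1$. Fix a constant $\varrho\in(0,1)$ with $C(1-\varrho)^\theta\le\beta$. Let $Y\in\{\pm1\}^\Gamma$ have independent coordinates and mean $\varrho\varphi$. Multilinearity gives $\mathbb EP(Y)=P(\varrho\varphi)$. So Lemma 5.1 and Jensen's inequality give $|P(\varrho\varphi)-P(\varphi)|\le\beta$.

By the bounded differences inequality, $\mathbb E\operatorname{dist}(Y,\mathcal A)^2=O(1/N)$ for every set $\mathcal A$ with $\Pr[Y\in\mathcal A]\ge1/2$. Apply this to the sets where $P$ is at most, and at least, a median of $P(Y)$. Item 2 of Lemma 5.1 then yields $\operatorname{Var}P(Y)=O(N^{-\theta})$.

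Expand $P(\varrho\varphi+y)=\sum_{|S|\le r}a_S\prod_{x\in S}y_x$. The variance just bounded equals $\sum_{S\ne\emptyset}a_S^2(1-\varrho^2)^{|S|}$, so $\sum_{S\ne\emptyset}a_S^2=O(N^{-\theta})$.

Set $V_x=\varrho\varphi(x)/p$ if $x$ is revealed, and $V_x=0$ otherwise. These variables are independent, with means $\varrho\varphi(x)$ and variances at most $1/p$. Therefore
$$\mathbb E\big(P(V)-P(\varrho\varphi)\big)^2\le p^{-r}\sum_{S\ne\emptyset}a_S^2=O(N^{-\theta/2}).$$
By Chebyshev's inequality, $P(V)$ is the required estimate. ∎

### 5.4 Putting it Together: Proof of Theorem 1.5

By Fact 2.2 it suffices to test $f:[0,1)^d\to\{0,1\}$. Let $\delta_0=\min\{\theta/(2r),1/4\}$ and $\lambda=2N^{-\delta_0}$. Draw $\operatorname{Poisson}(\lambda N)$ examples, aborting in the unlikely event that this number exceeds $2\lambda N$. This uses $O(k^{d-d\delta_0})$ examples.

For the analysis, give each of the $N$ cells an infinite sequence of independent uniform points. The sample reveals an independent $\operatorname{Poisson}(\lambda)$ number of initial points in each cell. Let $\varphi(x)$ be the label of the first point of cell $x$. Conditioned on $\varphi$, its values are revealed independently with probability $1-e^{-\lambda}\ge N^{-\delta_0}$, so Lemma 5.7 applies.

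Let $\iota$ be the probability that two independent points of a random cell have different labels. Then $\iota=\mathbb E\operatorname{dist}(f,\varphi^\uparrow)$. Let $p_2=\Theta(\lambda^2)$ be the probability that a cell receives at least two examples. Count the cells whose first two labels are revealed and differ, and divide by $Np_2$. This estimate of $\iota$ is unbiased and has variance at most $1/(Np_2)=o(1)$.

The tester accepts if its estimate of $\iota$ is at most $\varepsilon/40$ and its estimate of $P(\varphi)$ is at most $6\beta$.

Suppose $f$ is $k$-monotone. A cell on which $f$ is not constant contains a point whose label differs from that of its bottom corner. So each of the at most $dm^{d-1}$ diagonals of cells contains at most $k$ such cells. It follows that $\iota\le d\kappa<\varepsilon/80$, and that $\varphi$ is within $d\kappa$ of the $k$-monotone function $x\mapsto f(x/m)$. Thus $\varphi$ is close, and the tester accepts with probability $1-o(1)$.

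Suppose $f$ is $\varepsilon$-far. If $\iota>\varepsilon/20$, the first check fails with probability $1-o(1)$. Otherwise, Markov's inequality gives $\operatorname{dist}(f,\varphi^\uparrow)\le\varepsilon/2$ with probability at least $9/10$. In that case $\varphi$ is far by Fact 2.2, and the second check fails with probability $1-o(1)$. ∎
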